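# How Many Pieces? Tight Bounds for Community-preserving $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When data points are people, a clustering can harm a community by scattering it. Brubach et al. (2020) gave a randomized $k$-center algorithm of radius $O(\psi R\log k)$ that splits any community of diameter $D$ into more than $t$ clusters with probability at most $(D/\psi R)^t$. Here $R$ is the radius without fairness constraints and $\psi$ is a parameter. We ask whether this geometric decay in $t$ is forced, or whether an algorithm that tolerates mild splitting can make severe splitting much rarer. In general metrics it is forced: for constant $\psi$, meeting the guarantee at any single $t$ up to order $\log k/\log\log k$ already costs the full $\log k$ factor. In $\ell_p^d$, with clusters of diameter $\Delta$ and $t\le d/2$, the optimal probability is $\Theta(dD/\Delta)^t$ for $p\le2$. For $p>2$ and sufficiently small communities, geometric decay can be beaten, and the optimum is $\Theta(d\,t^{1/p-1/2}D/\Delta)^t$.

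## 1. Introduction

Clustering is often used to place people into groups, such as voting districts or schools. Neighbors may lose something when they are placed apart, and the loss grows with the number of pieces. A neighborhood divided between two districts may still have a voice in both. Divided among ten, it may have a voice in none.

Brubach et al. (2020) captured this with *community preservation*, which bounds, for every $t$, the probability that a community meets more than $t$ clusters. Their algorithm carves out balls with random radii. Each ball that touches a small community is likely to take all that is left of it, so the probability falls geometrically in $t$.

A planner may care only about severe fragmentation. Suppose that up to five pieces are acceptable, however often they occur. Can the planner use this freedom to make six pieces far less likely, or to shrink the clusters? The usual lower bounds do not say. They show that cluster boundaries are large, whereas this question concerns the places where many boundaries meet.

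We answer it with matching upper and lower bounds. In general metrics and in Euclidean space, the freedom is worth only a constant factor in the radius. In $\ell_\infty$, for small communities, it is worth a factor of $\sqrt t$, and no norm allows more.

### 1.1 Definitions and Preliminaries

**$k$-center clustering.** The input is a finite metric space $U$ and an integer $k$. A clustering assigns each point to one of at most $k$ centers in $U$. Its radius is the largest distance from a point to its center.

**Fragmentation.** A *$D$-community* is a subset of $U$ of diameter at most $D$. It is *$t$-fragmented* if it meets more than $t$ clusters, where $t\ge1$ is an integer.

**Normed spaces.** For a normed space $X$, let
$$\beta_t(X;D,\Delta)=\sup_{U}\ \min_{\mathcal P}\ \max_{S}\ \Pr[S\text{ is $t$-fragmented by }\mathcal P].$$
Here $U\subset X$ is finite, $\mathcal P$ is a random partition of $U$ into clusters of diameter at most $\Delta$, and $S$ is a $D$-community. The number of clusters is unrestricted. Given a $k$-center solution of radius $R$, they can be merged into $k$ clusters of radius $\Delta+R$, and merging never adds fragments.

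**Notation.** The letters $c,C$ denote positive absolute constants that may change between appearances, and $\log$ has base 2. We write $\operatorname{clip}(s)=\min(1,\max(0,s))$. A set is *$r$-dense* if every point is within distance $r$ of it. For a square matrix $M$, the principal submatrix on an index set $I$ is $M_I$, and $e_s(M)=\sum_{|I|=s}\det M_I$.

### 1.2 Related Work

Geometric upper bounds appear in Brubach et al. (2020) and, for graphs, in Miller et al. (2015). Bandyapadhyay and Varadarajan (2015) bound the expected number of pieces. Brubach et al. (2021) treat general constraints on the separation of pairs.

The case $t=1$ is the theory of padded decompositions. There the optimal rates are known to be logarithmic in general metrics (Bartal, 1996) and of order $d$ in every $d$-dimensional norm, by ball carving (Charikar et al., 1998) and a volume argument. Probability zero corresponds to sparse partitions (Jia et al., 2005; see also Linial and Saks, 1993).

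The closest lower bounds are those of Filtser (2020) and Vander Woude et al. (2023). They show that an average ball of radius $D$ meets $\exp(\Omega(D\log n/\Delta))$ clusters in an $n$-vertex expander, and $(1+\Omega(D/\Delta))^d$ clusters in dimension $d$. For communities small enough that the geometric bound decays quickly, these averages are close to 1 and do not force even three pieces. Lebesgue's covering theorem gives a point where $d+1$ clusters meet, but not how common such points are. We know of no earlier bounds with the correct joint dependence on $t$ and on $k$ or $d$.

Several of our tools are classical. Mapping a space to the nerve of a cover and estimating a Jacobian is a method of Gromov (1983); see also Guth (2011). We use the fact that minors of a derivative are null Lagrangians (Evans, 2010, §8.1). Section 5 combines correlated sampling (Kleinberg and Tardos, 2002; Kindler et al., 2008) with the idea of pushing a space onto a skeleton (Federer and Fleming, 1960).

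### 1.3 Our Contributions

Our main result shows that geometric decay is optimal for $k$-center, with the rate that ball carving achieves.

**Theorem 1.** *Let $\rho\ge2$, $1\le t\le \log k/(56\log\rho)$ and $0<D\le\rho R/\log k$. There is a $k$-center instance with optimal radius $R$ on which every random clustering of radius at most $\rho R$, with any number of centers, $t$-fragments some fixed $D$-community with probability at least*
$$\left(\frac{cD\log k}{\rho R}\right)^t.$$

**Corollary 2.** *Fix $\psi>0$, let $k$ be large, and fix any one $t\le\log k/(112\log\log k)$. Suppose an algorithm $t$-fragments every $D$-community with probability at most $(D/\psi R)^t$, where $R$ is the optimal radius. Then on some instance its radius is $\Omega(\psi R\log k)$ with probability at least $1/2$.*

Section 2 gives the matching upper bound. It also shows that the range of $t$ in Theorem 1 is optimal up to a constant when $\rho\ge(\log k)^{1+\varepsilon}$ for fixed $\varepsilon>0$, and up to $O(\log\log k)$ when $\rho\ge\log k$.

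At $t=1$, all norms of a given dimension behave alike. At higher orders they do not.

**Theorem 3.** *Let $0<D\le\Delta/d$.*

*(a) For every $d$-dimensional normed space $X$ and $1\le t\le d$,*
$$\left(\frac{cdD}{\sqrt t\,\Delta}\right)^t\le\beta_t(X;D,\Delta)\le\left(\frac{4dD}{\Delta}\right)^t.$$

*(b) Let $1\le p\le\infty$ and $1\le t\le d/2$. Put $\Lambda=d$ for $p\le2$ and $\Lambda=d\,t^{1/p-1/2}$ for $p\ge2$. Then*
$$(c\Lambda D/\Delta)^t\le\beta_t(\ell_p^d;D,\Delta)\le(C\Lambda D/\Delta)^t.$$
*For $p>2$, the upper bound is asserted only when $D/\Delta$ is below a positive threshold depending on $d,t,p$.*

## 2. The Fair Algorithm

We first record what ball carving achieves. The two lemmas in this section are routine variants of the analysis of Brubach et al. (2020).

**Lemma 4.** *Given a $k$-center solution of radius $R$, with $k\ge2$, and given $\rho\ge4$, one can sample a clustering of radius at most $\rho R$ such that, for all $t$ and $D$, each $D$-community is $t$-fragmented with probability at most $(CD\log k/\rho R)^t$. If $\rho\ge\log k$, no $R$-community ever meets more than $O(1+\log k/\log(2\rho/\log k))$ clusters.*

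*Proof.* Draw independent exponential variables $X_i$ of rate $\lambda=4\ln(4k)/(\rho R)$. In turn, center $i$ takes all remaining points within distance $R+X_i$. By memorylessness, a ball that touches a $D$-community fails to contain it with probability at most $1-e^{-\lambda D}$. For more than $t$ pieces, the first $t$ touching balls must all fail. This has probability at most $(1-e^{-\lambda D})^t\le(\lambda D)^t$.

Put $q=1-e^{-4\lambda R}$ and $T=\lceil\ln(4k)/\ln(1/q)\rceil$. Repeat the experiment until every $X_i\le\rho R/4$ and none of the $k$ balls of radius $2R$ around the centers is $T$-fragmented. Each of these two requirements fails with probability at most $1/4$, so the conditioning at most doubles any probability. Every cluster now has diameter at most $\rho R$. Every $R$-community lies in one of the $k$ balls, so it meets at most $T$ clusters. For $\rho\ge\log k$ we have $\ln(1/q)\ge c\log(2\rho/\log k)$. ∎

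**Lemma 5.** *Every $d$-dimensional normed space has $\beta_t(X;D,\Delta)\le(4dD/\Delta)^t$.*

*Proof.* Assume $4dD<\Delta$. Carve balls of radius $\Delta/2$ around independent uniform points of a large region. Fix $x\in S$. Only balls centered within $\Delta/2+D$ of $x$ can touch $S$. Each of them contains $S$ with probability at least $\big(\frac{\Delta/2-D}{\Delta/2+D}\big)^d\ge1-4dD/\Delta$, and the first $t$ must all fail. ∎

## 3. Measuring where many clusters meet

The idea is to turn a clustering into a vector field, and then to find a polynomial in its derivative with three properties. Its average is a fixed positive number, it vanishes wherever at most $t$ clusters are nearby, and it is not too large elsewhere. The region with more than $t$ nearby clusters must then be large.

In this section, $X$ is one of two kinds of space, with its uniform probability measure:

- a torus $\mathbb R^d/(\ell\mathbb Z)^d$ with the quotient metric of a norm, where $\ell$ is large;
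- a product of finite connected cubic graphs, whose edges are viewed as unit intervals.

Let $U\subset X$ be finite and $r$-dense. Fix a partition of $U$ into clusters $A_i$ of diameter at most $\Delta$, where $\Delta\ge3r$, and choose $z_i\in A_i$. Call $x\in X$ *crowded* if the closed ball $B(x,4r)$ meets more than $t$ clusters. Let $Q$ be the measure of the crowded set.

It suffices to bound $Q$ from below for every fixed partition. By Fubini's theorem, any random partition then $t$-fragments one of the $8r$-communities $U\cap B(x,4r)$ with at least that probability.

### 3.1 Soft assignments

Let $\delta_i(x)=\operatorname{dist}(x,A_i)/r$, and let the $\xi_i$ be independent and uniform on $[0,1]$. Define
$$w_i(x)=\max\big(0,\ \xi_i-\delta_i(x)-\tau(x)\big),$$
where $\tau(x)$ makes the weights sum to 1. This is the Euclidean projection of $\xi-\delta(x)$ onto the probability simplex, so $w$ is Lipschitz. Let $J=J(x)$ be its support.

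Let $s(x)$ be the $(t+1)$-st smallest of the $\delta_i(x)$, or $\infty$ if there are at most $t$ clusters. Put $\chi(x)=\operatorname{clip}(s(x)-3)$.

**Lemma 6.**

*(a) If $i\in J(x)$, then $\operatorname{dist}(x,z_i)\le2\Delta$.*

*(b) If $\chi(x)>0$, then $|J|\le t$. Also, $\chi=1$ near every uncrowded point.*

*(c) For almost every $(x,\xi)$, we have $dw_i=0$ for $i\notin J$ and $\sum_i dw_i=0$. The differentials $d\chi$ and $dw_i$ have dual norm at most $2/r$.*

*(d) If $\chi(x)>0$, then $\mathbb E_\xi\big[1/(t-|J|)!\big]\le9^t/t!$.*

*Proof.* Some $\delta_i$ is at most 1 and all weights are at most 1, so $\tau\ge-2$. Hence $i\in J$ implies $\delta_i<3$. This gives (a) and the first part of (b). The uncrowded set is the open set $\{s>4\}$, which gives the second part.

For fixed $x$, almost surely no $i$ has $\xi_i-\delta_i=\tau$. Then $J$ is constant near $x$, and there $\tau=\big(\sum_{i\in J}(\xi_i-\delta_i)-1\big)/|J|$. The functions $\delta_i$ and $s$ are $(1/r)$-Lipschitz, so (c) follows.

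For (d), $J$ lies within a fixed set of at most $t$ indices. Suppose $J$ equals a given set of size $m$, and fix $i_0$ in that set. The differences $w_i-w_{i_0}$, for $i\in J\setminus\{i_0\}$, form a point of the simplex in $\mathbb R^{m-1}$ spanned by the standard basis and $(-1,\dots,-1)$. This simplex has volume $m/(m-1)!$. Given $\xi_{i_0}$, the differences are fixed translates of the $\xi_i$, so this volume bounds the probability of the given set. The expectation is therefore at most
$$\sum_{m=1}^t\binom tm\frac{m}{(m-1)!\,(t-m)!}=\frac1{t!}\sum_{m=1}^t m^2\binom tm^2\le\frac{t^24^t}{t!}\le\frac{9^t}{t!}.\qquad∎$$

A *field* on a torus is a Lipschitz vector field. A product of graphs is a union of cubes, with three cubes around each facet $\{x_l=\text{vertex}\}$. A *field* $V$ on it is a Lipschitz vector field on each cube, subject to two conditions at each such facet. The components $V_j$ with $j\ne l$ agree, and the three components $V_l$, measured away from the vertex, sum to zero. On a single graph this is conservation of flow. Principal minors of the derivative $\nabla V$ do not depend on how edges are oriented.

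**Lemma 7.** *For every field $V$ and every nonempty set $I$ of coordinates, $\int_X\det(\nabla V)_I=0$.*

*Proof.* Freeze the coordinates outside $I=\{i_1,\dots,i_m\}$. The integrand is then the exterior derivative of $V_{i_1}\,dV_{i_2}\wedge\dots\wedge dV_{i_m}$. Apply Stokes' theorem, which extends to Lipschitz functions by smoothing. A torus has no boundary. In a product of graphs, the contribution of a cube at a facet $\{x_l=\text{vertex}\}$, $l\in I$, is linear in $V_l$. The other components are shared, so the three contributions cancel. ∎

### 3.2 A bound for norms

**Lemma 8.** *Let $X$ be a torus of dimension $d\ge t$. Suppose that, for its norm, every subspace of dimension at most $t$ is within Banach–Mazur distance $\kappa$ of a Euclidean space. If $r\le\Delta/d$, then $Q\ge(cdr/\kappa\Delta)^t$.*

*Proof.* Let $V(x)=\chi(x)\sum_iw_i(x)(x-z_i)$. Here $x-z_i$ is the shortest displacement, which is well defined by Lemma 6(a) because $\ell$ is large. Put $\Phi=e_t(\mathrm{Id}-\nabla V)$. Expanding in principal minors and using Lemma 7 gives $\int\Phi=\binom dt$ for every $\xi$.

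Suppose $\chi(x)>0$. Using $\sum dw_i=0$ to eliminate one $dw_i$, we can write
$$\mathrm{Id}-\nabla V=(1-\chi)\mathrm{Id}+M,\qquad M=\sum_{\alpha=1}^{|J|}u_\alpha\otimes g_\alpha .$$
Here $\|u_\alpha\|\le4\Delta$, and the $g_\alpha$ are $d\chi$ and the remaining $dw_i$. At an uncrowded point, $\chi=1$ and $d\chi=0$. The matrix then has rank at most $t-1$, so $\Phi=0$.

Put $L=8\kappa\Delta/r\ge d$. The number $e_s(M)$ is the sum of the principal $s\times s$ minors of the matrix $(g_\alpha(u_{\alpha'}))$. Hadamard's inequality, applied in the span of the $u_\alpha$, bounds each of these by $L^s$. Thus
$$|\Phi|\le\sum_{s\le|J|}\binom{d-s}{t-s}\binom{|J|}sL^s\le\frac{(2L)^t}{(t-|J|)!}.$$
Lemma 6(d) gives $\mathbb E_\xi|\Phi|\le(18L)^t/t!$. This also holds almost everywhere on $\{\chi=0\}$, where $\nabla V=0$. Hence $\binom dt\le Q\,(18L)^t/t!$. Finally, $t!\binom dt\ge(d/e)^t$. ∎

### 3.3 A bound for products

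For general metrics, and for $\ell_p$ with $p<2$, we replace the displacement $x-z_i$ by a better field in each factor of a product.

Let $1\le p\le2$. Let $Y$ be either a cubic graph, with $n=1$, or an $n$-dimensional torus with the $\ell_p$ metric. We write $|\cdot|$ for the Euclidean length of a vector. Say that $Y$ has *$(a,b)$-flows* if, for each $z\in Y$, there is a field $v_z$ satisfying, almost everywhere,
$$|v_z|\le b,\qquad|\operatorname{div}v_z|\le C,\qquad\operatorname{div}v_z=1\ \text{ on }B(z,3a).$$

**Lemma 9.** *Suppose $Y$ has $(a,b)$-flows. Let $X=Y^{2t}$, with the $\ell_p$ sum of the distances in the factors, and put $\sigma=(2tn)^{1/p-1/2}$. If $\Delta\le at^{1/p}/8$ and $r\le\sigma b/\sqrt t$, then*
$$Q\ge\big(cr\sqrt t/\sigma b\big)^t.$$

*Proof.* A cluster may stretch across the whole of some factors. We handle this by letting the nearby clusters take a weighted vote in each factor.

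*The field.* Fix a smooth $\theta:\mathbb R\to[0,1]$ that is 0 up to $1/2$ and 1 from $3/4$ on. Let $z_{ij}$ be the $j$-th component of $z_i$, and define
$$\mu_{ij}=\sum_{l:\ \operatorname{dist}(z_{lj},z_{ij})\le2a}w_l,\qquad m_j=\sum_iw_i\theta(\mu_{ij}),\qquad\omega_{ij}=w_i\theta(\mu_{ij})\frac{\theta(m_j)}{m_j},$$
with $\omega_{ij}=0$ if $m_j=0$. These are smooth functions of $w$. They satisfy $\sum_i\omega_{ij}\le1$ and, by the product rule, $\sum_i|\partial\omega_{ij}/\partial w_l|\le C$ for each $l$. Define a field on $X$ by
$$V_j(x)=\chi(x)\sum_i\omega_{ij}(w(x))\,v_{z_{ij}}(x_j),\qquad j=1,\dots,2t.$$

Where $\chi>0$, write $\nabla V=H+M$. The matrix $H$ comes from differentiating the flows. It is block diagonal, with
$$\operatorname{tr}H_j=\chi\sum_i\omega_{ij}\operatorname{div}v_{z_{ij}}(x_j).$$
As in Lemma 8, $M=\sum_{\alpha=1}^{|J|}u_\alpha\otimes g_\alpha$, where the $g_\alpha$ are $d\chi$ and all but one of the $dw_i$, $i\in J$. Each block of $u_\alpha$ has length at most $Cb$, and $|g_\alpha|\le2\sigma/r$. So $|u_\alpha||g_\alpha|\le L:=C\sigma b\sqrt t/r$, and we may take $L\ge t$.

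*The polynomial.* Call a set $I$ of coordinates *thin* if it has at most one coordinate from each factor. For thin $I$ the matrix $H_I$ is diagonal. Expanding the determinants therefore gives
$$\Phi:=\sum_{I\text{ thin}}(-1)^{|I|}\det(\nabla V)_I=\sum_{I\text{ thin}}(-1)^{|I|}\det M_I\prod_{j\text{ missed by }I}(1-\operatorname{tr}H_j).\tag{1}$$
The empty set contributes 1 to the first sum, so Lemma 7 gives $\int\Phi=1$.

*Uncrowded points.* Call factor $j$ *good* at $x$ if the clusters with $\operatorname{dist}(x_j,z_{ij})\le a$ have total weight at least $3/4$. By Lemma 6(a),
$$\sum_j\sum_iw_i\operatorname{dist}(x_j,z_{ij})^p\le(2\Delta)^p\le a^pt/4.$$
A factor that is not good contributes at least $a^p/4$. Hence at least $t$ of the $2t$ factors are good.

In a good factor, each cluster in the majority has $\mu_{ij}\ge3/4$. So $m_j\ge3/4$ and $\sum_i\omega_{ij}=1$. Moreover, if $\omega_{ij}>0$ then $\mu_{ij}>1/2$. In that case $z_{ij}$ is within $2a$ of a member of the majority, and so within $3a$ of $x_j$.

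At an uncrowded point, it follows that $\operatorname{tr}H_j=1$ in every good factor. A nonzero term on the right of (1) thus needs $|I|\ge t$. But $d\chi=0$ there, so $M$ has rank at most $t-1$. Hence $\Phi=0$.

*Crowded points.* For each subset $A$ of the indices $\alpha$, the Cauchy–Schwarz and Hadamard inequalities give $\sum_{|I|=|A|}|\det u_{I,A}|\,|\det g_{A,I}|\le L^{|A|}$. By Cauchy–Binet, $\sum_I|\det M_I|\le(1+L)^{|J|}$. Since $L\ge t$, wherever $\chi>0$ we obtain
$$|\Phi|\le C^tL^{|J|}\le\frac{(CL)^t}{(t-|J|)!}.$$
Lemma 6(d) gives $\mathbb E_\xi|\Phi|\le(CL/t)^t$. This also holds almost everywhere on $\{\chi=0\}$, where $\Phi=1$. Thus $1\le Q\,(CL/t)^t$, which is the claim. ∎

## 4. The lower bounds

### 4.1 General metrics

We use a theorem of Erdős and Sachs (1963): for every $g\ge3$, there is a connected cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices.

**Lemma 10.** *For an integer $a\ge1$, a cubic graph of girth at least $10a$ has $(a,2)$-flows.*

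*Proof.* Measure depth from a vertex nearest to $z$. The points of depth less than $4a+1$ form a tree. Parametrize each edge from depth $h$ to depth $h+1$ by $s\in[0,1]$. On it, let the outward value of the field be $1-2^{-h}+s$ if $h<4a$, and $(1-2^{-h})(1-s)$ if $h=4a$. Elsewhere the field is zero.

Flow is conserved, because $2-2^{-h}=2(1-2^{-h-1})$ and the field vanishes at depths $0$ and $4a+1$. The divergence is 1 up to depth $4a\ge3a+\frac12$, and it lies in $[-1,1]$ everywhere. ∎

*Proof of Theorem 1.* Let $a=\lfloor\log k/(40t)\rfloor\ge1$. Take a cubic graph $Y$ of girth at least $10a$ with at most $3\cdot2^{10a}$ edges. Let $X=Y^{2t}$ with $p=2$. By scaling, we may assume $R=a\sqrt t/(16\rho)$. Then
$$\frac{\log k}{1280\sqrt t}\le\rho R\le\frac{\log k}{640\sqrt t}.\tag{2}$$

Placing $\lceil\sqrt{2t}/(2R)\rceil\le12\rho$ points on each edge gives an $(R/\sqrt{2t})$-dense subset of $Y$. Its $2t$-th power $Z$ is $R$-dense in $X$, and
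$$|Z|\le(36\rho\,2^{10a})^{2t}\le\rho^{14t}\sqrt k\le k^{3/4}\le k-1.$$

Put $r=D/8$, and let $U\supseteq Z$ be a finite $r$-dense subset of $X$. The instance is $U$ together with $k+1$ extra points, at mutual distance $R$ and at a common large distance from $U$. The extra points force the radius to be at least $R$. The centers $Z$ and one extra point achieve it.

A clustering of radius $\rho R$ induces a partition of $U$ with diameters at most $\Delta=2\rho R=a\sqrt t/8$. By (2), $r\le1/\sqrt t$, and clearly $3r\le\Delta$. Lemmas 9 and 10 apply with $\sigma=1$ and $b=2$. Together with (2), they give $Q\ge(cD\log k/\rho R)^t$. ∎

*Proof of Corollary 2.* Take $\rho=(c/4)\psi\log k$, with $c$ from Theorem 1. For large $k$ we have $2\le\rho\le\log^2k$, so the theorem applies. Suppose the radius on its instance is at most $\rho R$ with probability at least $1/2$. Applying the theorem to the conditional distribution, some community is $t$-fragmented with probability at least $\frac12(4D/\psi R)^t$. This violates the guarantee. ∎

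### 4.2 Normed spaces

*Proof of the lower bounds in Theorem 3.* Put $r=D/8$. Let $U$ be a finite $r$-dense subset of $[0,\ell)^d$, and view it inside the torus. Cluster diameters do not increase. The fraction of balls $B(x,4r)$ that wrap around tends to zero as $\ell\to\infty$. So any lower bound on $Q$ that is independent of $\ell$ is also a lower bound on $\beta_t$.

A $t$-dimensional normed space is within Banach–Mazur distance $\sqrt t$ of Euclidean space (John, 1948). For a subspace of $\ell_p$ with $p\ge2$, the distance is at most $t^{1/2-1/p}$ (Lewis, 1978). Lemma 8 now gives (a), and (b) for $p\ge2$.

For $p<2$, let $n=\lfloor d/2t\rfloor$ and work in the subspace $\ell_p^{2tn}$. Put $a=8\Delta/t^{1/p}$. Let $K$ be the open ball of radius $7a$ in $\ell_p^n$, so that $\operatorname{vol}(K)^{1/n}\le Can^{-1/p}$. The Sobolev inequality states that
$$\|f\|_{n/(n-1)}\le\frac{1}{n\operatorname{vol}(B_2^n)^{1/n}}\int|\nabla f|.$$
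With Hölder's inequality, it gives $|\int f|\le b\int|\nabla f|$ for all $f\in C_c^\infty(K)$, where $b=Can^{-1/2-1/p}$ and $C\ge1$.

By the Hahn–Banach theorem, there is a vector field with $|v|\le b$ and $\operatorname{div}v=1$ weakly on $K$. Mollify it, keeping divergence 1 on the ball of radius $6a$, and multiply by $\operatorname{clip}(2-\|y\|_p/3a)$. The gradient of this cutoff contributes at most $b\,n^{1/p-1/2}/(3a)\le C$ to the divergence. Translates of the result are $(a,b)$-flows on a large $n$-dimensional torus.

Finally, $\Delta/d\le\sigma b/\sqrt t\le C\Delta/d$. Lemma 9 gives $Q\ge(cdD/\Delta)^t$. ∎

## 5. Beating geometric decay

Only the upper bound in Theorem 3(b) for $p>2$ remains. The idea is to carve balls in $t$ blocks of coordinates separately, and to decide jointly in all blocks near the boundaries. We arrange that few points lie on the boundary of $t+1$ clusters, and that the boundaries near each such point follow the carving spheres.

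Let $n=\lceil d/t\rceil$. Pad with zeros and write $x=(x_1,\dots,x_t)$ with $x_j\in\ell_p^n$. Scale so that $\Delta=2t^{1/p}$. We view each block in the torus $\mathbb R^n/(6\mathbb Z)^n$, where a unit ball has measure $q$. Fix $N\ge2$ so that, with probability at least $1/2$, choosing $N$ uniform points in each block gives a $\frac12$-dense set in every block.

### 5.1 Scores

Let $P$ be the product of $t$ probability simplices in $\mathbb R^N$. A *label* is a tuple $\alpha\in\{1,\dots,N\}^t$. Draw independent exponential variables $E_\alpha$ of rate 1, and for $y\in P$ put
$$m_\alpha(y)=\prod_jy_{j\alpha_j},\qquad f_\alpha(y)=m_\alpha(y)/E_\alpha.$$
A face $F$ of $P$ is given by supports $I_1,\dots,I_t$, and has dimension $\sum_j(|I_j|-1)$. The *skeleton* is the union of the faces of dimension at most $t$. For a vector of scores, its *gap* is the largest entry minus the $(t+1)$-st largest. A *junction* is a point of the skeleton where $f$ has gap zero.

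**Lemma 11.** *Almost surely there are finitely many junctions, each in the relative interior of a $t$-dimensional face. At each one, exactly $t+1$ labels $\alpha^0,\dots,\alpha^t$ have the top score, and $(f_{\alpha^s}-f_{\alpha^0})_{s=1}^t$ has invertible derivative along the face. The expected number of junctions in a given $t$-dimensional face is at most $\pi^t\sqrt{t!}$.*

*Proof.* On the interior of a face $F$, only the labels in $\prod_jI_j$ have positive score. Use the coordinates $\vartheta_{ji}=\ln(y_{ji}/y_{j,\max I_j})$ for $i\in I_j\setminus\{\max I_j\}$. Then $m_\alpha$ is the probability distribution proportional to $\exp\langle\vartheta,T_\alpha\rangle$, where $(T_\alpha)_{ji}$ indicates $\alpha_j=i$.

A tie among labels with affinely dependent $T_\alpha$ forces a fixed linear relation among the $\ln E_\alpha$. This has probability zero. On a $t$-dimensional face, $t+1$ affinely independent labels tie at exactly one point, with invertible derivative. This proves all but the last claim.

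Let $A$ be such a set of $t+1$ labels, and let $\det A$ be the determinant with rows $(1,T_\alpha)$, $\alpha\in A$. The set $A$ forms a junction exactly when, for some $u>0$ and $\vartheta$, we have $E_\alpha=um_\alpha$ on $A$ and $E_\alpha>um_\alpha$ elsewhere. The change of variables from $(u,\vartheta)$ to $(E_\alpha)_{\alpha\in A}$ has Jacobian $u^t|\det A|\prod_Am_\alpha$. The probability of this event is therefore
$$\iint u^te^{-u}\,|\det A|\prod_{\alpha\in A}m_\alpha\,du\,d\vartheta=t!\,|\det A|\int\prod_{\alpha\in A}m_\alpha\,d\vartheta.$$
Summing over $A$ gives $\frac1{t+1}\int\mathbb E|\det|\,d\vartheta$, where the $t+1$ rows are now drawn independently from $m$.

Expanding the square gives $\mathbb E\det^2=(t+1)!\det\operatorname{Cov}(T)$. The covariance matrix is block diagonal with determinant $\prod_j\prod_{i\in I_j}y_{ji}$, and it is also the derivative of $\vartheta\mapsto y$. By Cauchy–Schwarz and Dirichlet's integral, the expected number of junctions is at most
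$$\sqrt{t!}\int_F\prod_j\prod_{i\in I_j}y_{ji}^{-1/2}\,dy=\sqrt{t!}\,\prod_j\frac{\pi^{|I_j|/2}}{\Gamma(|I_j|/2)}\le\pi^t\sqrt{t!}.\qquad∎$$

For a $t$-dimensional face $F$, let
$$W(F)=\prod_jq^{|I_j|}(1-q)^{\max I_j-|I_j|}.$$
The $j$-th factor is the probability that, in independent trials with success probability $q$, the first $|I_j|$ successes occur at $I_j$. There are at most $4^t$ choices for the sizes $|I_j|$, so $\sum_FW(F)\le4^t$. By Lemma 11, we can fix the $E_\alpha$ so that its almost sure conclusions hold and
$$\sum_FW(F)\cdot\#\{\text{junctions in }F\}\le(4\pi)^t\sqrt{t!}.\tag{3}$$
Let $\gamma=\min_P\max_\alpha f_\alpha>0$.

**Straightening the junctions.** The interior of a $t$-dimensional face has smooth coordinates $h_{ji}=y_{ji}/\sum_{l\ge i}y_{jl}$, for $i\in I_j\setminus\{\max I_j\}$. List them as $h^1,\dots,h^t$.

We use the disc theorem (Palais, 1960): an orientation-preserving germ of a diffeomorphism that fixes a point extends to a diffeomorphism supported in any given neighborhood of that point. Composing $f$ with such a map at each junction $y^*$ gives scores $g$ on the skeleton with the same junctions, such that near $y^*$
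$$g_{\alpha^s}-g_{\alpha^0}=\pm\big(h^s-h^s(y^*)\big),\qquad s=1,\dots,t.\tag{4}$$
The signs are chosen to match orientation. Taking small supports ensures $|g_\alpha-f_\alpha|\le\gamma/4$. Extend each $g_\alpha-f_\alpha$ to a Lipschitz function on $P$ with the same bound.

Around each junction, choose a neighborhood $O$ in its open face on which (4) holds and the $t+1$ tied labels beat all others by a fixed margin. Choose a smaller open neighborhood $O'$ with compact closure in $O$. By compactness, there is $\zeta\in(0,\gamma/4]$, smaller than all the margins, such that $g$ has gap greater than $2\zeta$ on the skeleton outside the sets $O'$.

### 5.2 The algorithm and its analysis

> **Algorithm 1: JointCarve**, with parameter $0<\eta\le1/4$
>
> **Step 1:** In each block $j$, draw uniform centers $z_{j1},\dots,z_{jN}$. Repeat until they are $\frac12$-dense in every block.
>
> **Step 2:** For each point $x$, set $h_{ji}(x)=\operatorname{clip}\big((1-\operatorname{dist}(x_j,z_{ji}))/\eta\big)$ and $y_{ji}(x)=h_{ji}(x)\prod_{l<i}(1-h_{jl}(x))$.
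>
> **Step 3:** Draw independent $\xi_\alpha$ uniform on $[0,\zeta]$. Give $x$ a label maximizing $g_\alpha(y(x))+\xi_\alpha$.
>
> **Step 4:** Put points in one cluster if they have the same label $\alpha$ and, in each block $j$, the same nearest lift of $z_{j\alpha_j}$ to $\mathbb R^n$.

**Lemma 12.** *Algorithm 1 produces clusters of diameter at most $\Delta$. For a suitable $\eta$ and all sufficiently small $D$, depending only on $d,t,p$, it $t$-fragments each $D$-community with probability at most $3(8\pi nD)^t\sqrt{t!}$.*

*Proof.* Each block has some $h_{ji}(x)=1$, so $y(x)\in P$. The winning label has $f_\alpha(y(x))\ge\gamma/4>0$, so $\operatorname{dist}(x_j,z_{j\alpha_j})<1$ for every $j$. This gives the diameter bound. Distinct lifts of a unit ball are at least 4 apart, so a small community meets at most one cluster for each label.

Let $D\le\eta$. Fix a $D$-community $S$ and a point $x\in S$. Below, $K$ denotes quantities independent of $\eta$, $D$ and $S$. Each score varies by at most $KD/\eta$ on $S$. So if $S$ is $t$-fragmented, then
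$$\operatorname{gap}\big(g(y(x))+\xi\big)\le KD/\eta.\tag{5}$$
Call a center *borderline* if $|\operatorname{dist}(x_j,z_{ji})-1|\le2\eta$. We estimate events about the centers as if they were unconditioned, at the cost of a factor of 2.

*Case 1: more than $t$ centers are borderline.* This has probability at most $K\eta^{t+1}$. Given the centers, (5) requires $t$ of the $\xi_\alpha$ to fall in intervals of length $KD/\eta$ determined by one other. By a union bound over labels, this has probability at most $K(D/\eta)^t$. The case contributes at most $K\eta D^t$. Fix $\eta$ so that this is at most $D^t$.

*Case 2: at most $t$ centers are borderline.* At most $t$ of the $h_{ji}(x)$ are fractional, so $y(x)$ lies in the skeleton. For small $D$, (5) implies that $g(y(x))$ has gap at most $2\zeta$. Thus $y(x)\in O'$ for a junction in some $t$-dimensional face $F$.

The coordinates $h^1,\dots,h^t$ of $y(x)$ in $F$ equal the corresponding values $h_{ji}(x)$, and they are fractional. They therefore account for all borderline centers. Every other $h_{ji}$ is constant on $S$, so $y(S)\subset O$ when $D$ is small.

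Only the $t+1$ labels of this junction can now win on $S$, and all of them must. Each noisy difference $g_{\alpha^s}+\xi_{\alpha^s}-g_{\alpha^0}-\xi_{\alpha^0}$ is then nonnegative somewhere on $S$ and nonpositive somewhere on $S$. Together with (4), this forces the following in every block $j$.

- For $i\in I_j\setminus\{\max I_j\}$, the distance from $x_j$ to $z_{ji}$ lies in a subinterval of $[0,1]$ of length at most $2D$, determined by the junction and $\xi$. This has probability at most $2nDq$.
- For $i=\max I_j$, the distance is less than 1. This has probability $q$.
- For $i<\max I_j$ outside $I_j$, the distance is at least 1. This has probability $1-q$.

Given $\xi$, these events are independent, and their joint probability is at most $(2nD)^tW(F)$. Summing over junctions with (3), the case contributes at most $2(8\pi nD)^t\sqrt{t!}$. ∎

Since $n\le2d/t$ and $\Delta=2t^{1/p}$, the bound in Lemma 12 is at most $(Cd\,t^{1/p-1/2}D/\Delta)^t$. Together with Lemma 5 and Section 4.2, this proves Theorem 3.

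## 6. Conclusion and future directions

We asked whether severe fragmentation can be made rarer than ball carving makes it. In the ranges of Theorems 1 and 3, and up to a constant factor in the radius, it cannot in general metrics or in $\ell_p$ with $p\le2$. For $p>2$ and small communities, the gain is of order exactly $t^{1/2-1/p}$ for each piece.

Two questions remain open. First, at radius $\Theta(R\log k)$, geometric decay is forced up to order $\log k/\log\log k$ pieces, while more than $O(\log k)$ pieces can be prevented outright. We have not located the transition. Second, Algorithm 1 is not efficient, and its guarantee applies only to very small communities. An efficient algorithm with the same gain for all $D\le\Delta/d$ would make the improvement usable in practice.
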